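\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\CRPS}{CRPS}
\DeclareMathOperator{\Loss}{Loss}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}
\newcommand{\II}{\mathbf{1}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Worst-case predictive efficiency of split and cross-conformal predictive distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In experiments, cross-conformal predictive systems are somewhat more efficient than split conformal ones and are insensitive to the number $K$ of folds. This paper examines both observations in the worst case. We consider $n$ IID observations, labels and predictions in $[0,1]$, folds of equal size, and residuals as conformity scores. Regret is the expected continuous ranked probability score minus that of the best of $M$ given predictors supplied with its true residual distribution. For split systems the worst-case regret is at least of order $n^{-1/2}$, whatever the underlying algorithm and the split. For cross-conformal systems based on empirical risk minimization and a fixed $K$ it is $O(\log M/n)$, an order that no method can improve when $M\le2^n$. We also find the exact dependence on $K$: if $M\ge K$ and $n\ge CK^2(\log_KM)^3$, the worst-case regret is of order $K\log M/(n\log K)$. If $M\ge K\ge\sqrt n$, it is again at least of order $n^{-1/2}$. Training each fold's predictor on a random half of its data restores the bound $O(\log M/n)$ for every $K$.
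\end{abstract}

\section{Introduction}

There are two standard ways of obtaining conformal predictive distributions without retraining the underlying algorithm at prediction time. Split conformal predictive systems (SCPS) train on one part of the data and calibrate on the rest. Cross-conformal predictive systems (CCPS), modelled on cross-conformal predictors \cite{Vovk15}, do this for each of $K$ folds and average the results. Vovk, Petej, Nouretdinov, Manokhin, and Gammerman \cite{Source} compare the two using the continuous ranked probability score (CRPS). In their experiments CCPS usually win, by a modest margin, and the value of $K$ hardly matters. Their theorem about efficiency, universality, holds for both classes and so does not separate them.

The advantage of the cross-conformal method is commonly explained by its fuller use of the data (see \cite[Section~1]{Source} and \cite[Section~5.5]{Lei}). This suggests a gain of a constant factor, and suggests that more folds can only help. The main aim of this paper is to find how large the advantage can be for the conformity measure $y-\hat y$ used in the experiments of \cite{Source}. For bounded labels and a finite class of predictors, it turns out to be a change in the rate of convergence of the worst-case regret, from $n^{-1/2}$ to $n^{-1}$. Its source is the disagreement between the folds, which pays for the overfitting of the underlying algorithm. Our second aim is to find how quickly the advantage is lost as $K$ grows and the folds disagree less.

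The closest earlier work concerns aggregation of $M$ predictors under the square loss. There the optimal regret is of order $\log M/n$ \cite{Tsybakov03}, and procedures that select one of the predictors cannot beat $\sqrt{\log M/n}$ (see, e.g., \cite{JRT}). The optimal rate is attained by procedures designed to exploit the strong convexity of the loss \cite{Audibert07,JRT,LM}, and exponential weights attain it for the CRPS when the $M$ predictive distributions are given in advance \cite{VT}. We also rely on strong convexity, but a CCPS has no weights or temperature to tune: it is the plain average of $K$ forecasts. For averages over data splits, the oracle inequalities of \cite{MAL} show that one does at least as well as with a single split. A result similar in spirit to ours, for realizable classification, is that a majority vote of three empirical risk minimizers is optimal in expectation \cite{AHLZ}. The effect of split conformal calibration on the CRPS of a fixed forecaster is studied in \cite{Manokhin}. We are not aware of an earlier proof that CCPS have a better rate than SCPS, or of the factor $K/\log K$ in any of these settings.

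Sections~\ref{sec:systems} and~\ref{sec:regret} define the predictive systems and their regret. In Section~\ref{sec:split} we show that SCPS cannot beat the order $n^{-1/2}$ and that, for $M\le2^n$, no method can beat $\log M/n$; these two bounds use standard techniques.

Our main results are in Sections~\ref{sec:cross} and~\ref{sec:folds}. The former bounds the regret of the CCPS based on empirical risk minimization by a multiple of $(K/n)(1+\log_KM)$. The latter constructs examples attaining this order when $M\ge K$ and $n$ is large enough. In particular, there is a class of at most $n$ predictors for which two folds guarantee regret $O(\log n/n)$, whereas $n$ folds may lead to regret of order $n^{-1/2}$ or more. Section~\ref{sec:random} shows that randomizing the underlying algorithm removes the dependence on $K$, and Section~\ref{sec:conclusion} lists some open questions.

\section{Split and cross-conformal predictive systems}
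\label{sec:systems}

An \emph{observation} $z=(x,y)$ consists of an object $x$ in a measurable space $\mathbf{X}$ and a label $y\in[0,1]$. The training observations $z_1,\dots,z_n$ and the test observation $z$ are drawn independently from a probability measure $P$. A \emph{predictor} is a measurable function $f:\mathbf{X}\to[0,1]$, and its \emph{residual} on $(x,y)$ is $y-f(x)\in[-1,1]$. We write $H_f$ for the distribution function of the residual under $P$, and $\hat H_{f,S}$ for the empirical distribution function of the residuals on a multiset $S$ of observations.

An \emph{underlying algorithm} maps, measurably, multisets of observations to predictors. If it is randomized, different runs use independent random numbers. Throughout the paper the conformity score of an observation is its residual, and we use the crisp versions of SCPS and CCPS, which are the versions to which the CRPS is applied in \cite[Sections~5 and~6]{Source}.

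\begin{definition}
Let $1\le m<n$, let $\hat f$ be the output of the underlying algorithm on $z_1,\dots,z_m$, and let $S$ consist of $z_{m+1},\dots,z_n$. For a test object $x$, the \emph{SCPS} outputs the distribution function
\[
 Q(t\mid x):=\hat H_{\hat f,S}\bigl(t-\hat f(x)\bigr).
\]
\end{definition}

\begin{definition}
Let $K\ge2$ and $n=Kb$. Divide the training observations, independently of their values, into folds $S_1,\dots,S_K$ of size $b$. Let $f_k$ be the output of the underlying algorithm on the multiset $S_{-k}$ of the $m:=n-b$ training observations outside $S_k$. The \emph{$K$-fold CCPS} outputs
\[
 Q(t\mid x):=\frac1K\sum_{k=1}^K\hat H_{f_k,S_k}\bigl(t-f_k(x)\bigr).
\]
\end{definition}

When discussing CCPS we always assume that $K$ divides $n$. Notice that then $m\ge n/2\ge K/2$.

\section{Continuous ranked probability score and regret}
\label{sec:regret}

The CRPS of a distribution function $F$ on a label $y$, and the loss of a predictive system $Q$, are
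\[
 \CRPS(F,y):=\int\bigl(F(t)-\II_{\{y\le t\}}\bigr)^2\dd t,
 \qquad
 \Loss(Q):=\E\CRPS(Q(\cdot\mid x),y).
\]
The expectation is over all observations and all randomization.

With unlimited calibration data, a predictor $f$ would produce the forecast $F_f(t\mid x):=H_f(t-f(x))$. Set
\[
 \ell_f(z):=\CRPS(F_f(\cdot\mid x),y)
 =\int_{-1}^1\bigl(H_f(u)-\II_{\{y-f(x)\le u\}}\bigr)^2\dd u\in[0,2].
\]
The \emph{risk} of $f$ is
\[
 R(f):=\int\ell_f\dd P=\int H_f(1-H_f)\dd u=\tfrac12\E|r-r'|\le\tfrac12,
\]
where $r$ and $r'$ are independent residuals of $f$.

\begin{definition}
The \emph{regret} of $Q$ with respect to a finite class $\FF$ of predictors is $\Loss(Q)-\min_{f\in\FF}R(f)$.
\end{definition}

The \emph{empirical risk} of $f$ on a multiset $S$ with residuals $r_1,\dots,r_m$ is
\[
 \hat R_S(f):=\int\hat H_{f,S}(1-\hat H_{f,S})\dd u=\frac1{2m^2}\sum_{i,i'}|r_i-r_{i'}|.
\]
This is the average CRPS obtained when $S$ serves both for calibration and for testing. \emph{Empirical risk minimization} (ERM) is the underlying algorithm that outputs a minimizer of $\hat R_S$ over $\FF$, with ties broken by any deterministic rule. In other words, it is Jaeckel's rank regression \cite{Jaeckel} with Wilcoxon scores.

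Let $|\FF|\le M$, where $M\ge2$, and let $S$ consist of $m$ IID observations. We will use three facts:
\begin{gather}
 \E\min_{f\in\FF}\hat R_S(f)\le\min_{f\in\FF}R(f),\label{eq:erm}\\
 \frac1m\sum_{z\in S}\ell_f(z)=\hat R_S(f)+\int(\hat H_{f,S}-H_f)^2\dd u,\label{eq:train}\\
 \E\max_{f\in\FF}\int(\hat H_{f,S}-H_f)^2\dd u\le\frac{\ln(2eM)}m\le\frac{3.5\ln M}{m}.\label{eq:max}
\end{gather}
The first holds because $\E\hat R_S(f)=(1-1/m)R(f)$, and the second is obtained by expanding the square. For the third, recall the Dvoretzky--Kiefer--Wolfowitz inequality with Massart's constant \cite{Massart}:
\begin{equation}\label{eq:DKW}
 \Prob\Bigl(\sup_u\bigl(\hat H_{f,S}(u)-H_f(u)\bigr)^2>\epsilon\Bigr)\le2e^{-2m\epsilon},\qquad\epsilon>0.
\end{equation}
It bounds the left-hand side of \eqref{eq:max} by $2\int_0^\infty\min(1,2Me^{-2m\epsilon})\dd\epsilon=\ln(2eM)/m$.

All the forecasts defined so far are concentrated on $[-1,2]$. We regard them as functions of $(z,t)$, and so as elements of the space $L_2$ of the product of $P$ and the Lebesgue measure on $[-1,2]$. Its norm and inner product are denoted $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. With $\chi(z,t):=\II_{\{y\le t\}}$ we have
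\[
 \Loss(Q)=\E\|Q-\chi\|^2,\qquad R(f)=\|F_f-\chi\|^2.
\]
The error due to calibrating on a finite multiset $S$ is
\[
 \Delta_{f,S}(z,t):=(\hat H_{f,S}-H_f)(t-f(x)).
\]
For a fixed $f$ and an IID sample $S$, the formulas for the binomial mean and variance give
\begin{equation}\label{eq:Delta}
 \E\Delta_{f,S}=0,\qquad\E\|\Delta_{f,S}\|^2=\frac{R(f)}{|S|}\le\frac1{2|S|}.
\end{equation}

\section{Limits of split conformal predictive systems}
\label{sec:split}

By \eqref{eq:Delta}, the loss of an SCPS is
\begin{equation}\label{eq:split}
 \Loss(Q)=\Bigl(1+\frac1{n-m}\Bigr)\E R(\hat f)\ge\E R(\hat f)
\end{equation}
(the factor in parentheses is familiar from ensemble forecasting \cite{Ferro}).

Both propositions of this section use the argument of Le Cam and Assouad (see \cite[Chapter~2]{Tsybakov09}) in the following form. Let $P_\sigma$, $\sigma\in\{-1,1\}^d$, be such that the total variation distance between $P_\sigma^n$ and $P_{\sigma'}^n$ is at most $1/2$ whenever $\sigma$ and $\sigma'$ are neighbours, i.e., differ in one coordinate. Let $e_j^{+1}$ and $e_j^{-1}$ be nonnegative functions of the output of a procedure, with $e_j^{+1}+e_j^{-1}\ge\beta$. Then
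\begin{equation}\label{eq:Assouad}
 \max_\sigma\E_\sigma\sum_{j=1}^de_j^{\sigma_j}\ge\frac{d\beta}4.
\end{equation}
Indeed, for neighbours differing in coordinate $j$, the two expectations of the $j$th addend sum to at least $\beta/2$, and it remains to average over $\sigma$. By Pinsker's inequality, the condition on the total variation holds if the Kullback--Leibler divergence between neighbouring $P_\sigma$ is at most $1/(2n)$.

\begin{proposition}\label{prop:split}
\textup{(a)} There is a class of two predictors such that every SCPS, with any split and any underlying algorithm, has regret at least $1/(32\sqrt n)$ for some $P$.

\textup{(b)} For $1\le d\le n$ there is a class $\FF$ of $2^d$ predictors such that every SCPS whose underlying algorithm takes values in $\FF$ has regret at least $\sqrt{d/n}/64$ for some $P$.
\end{proposition}

\begin{proof}
(a) Let $\mathbf{X}=\{0,1\}$, let the two predictors be $x\mapsto0$ and $x\mapsto x$, and set $\epsilon:=1/(4\sqrt n)$. Under $P_\sigma$, $\sigma=\pm1$, the object is uniform; $y=0$ if $x=0$; and $y$ is Bernoulli with parameter $p=1/2+\sigma\epsilon$ if $x=1$. The divergence is $\epsilon\ln\frac{1+2\epsilon}{1-2\epsilon}\le8\epsilon^2=1/(2n)$. For any predictor $f$, writing $w:=f(1)-f(0)$, we have
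\[
 4R(f)=p(1-p)+p|1-w|+(1-p)|w|.
\]
The last two terms have minimal sum $1/2-\epsilon$, attained by one of our two predictors. The excess risks of $f$ under $P_1$ and $P_{-1}$ are therefore nonnegative and sum to $(|1-w|+|w|-1+2\epsilon)/4\ge\epsilon/2$. Apply \eqref{eq:split} and \eqref{eq:Assouad} with $d=1$.

(b) Set $\epsilon:=\frac12\sqrt{d/n}$ and let the label always be $1$. Under $P_\sigma$ the object is $0$ with probability $1/2$ and is $(j,\theta)\in\{1,\dots,d\}\times\{-1,1\}$ with probability $(1-\epsilon\theta\sigma_j)/(4d)$. The divergence between neighbours is $\frac\epsilon{2d}\ln\frac{1+\epsilon}{1-\epsilon}\le2\epsilon^2/d=1/(2n)$. The predictor indexed by $a\in\{-1,1\}^d$ equals $0$ at the objects $(j,a_j)$ and $1$ elsewhere. Its risk is $p(1-p)$, where
\[
 p=\frac{1-\epsilon}4+\frac\epsilon{2d}\sum_j\II_{\{a_j\ne\sigma_j\}}\le\frac38.
\]
So its excess risk is at least $\frac\epsilon{8d}\sum_j\II_{\{a_j\ne\sigma_j\}}$, and \eqref{eq:Assouad} applies with $\beta=\epsilon/(8d)$.
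\end{proof}

The proof uses only the inequality in \eqref{eq:split}. The bounds would thus survive if the SCPS could train on all $n$ observations and were then given unlimited data for calibration. Without any restriction on the form of the forecasts, we have the following smaller bound.

\begin{proposition}\label{prop:any}
For $1\le d\le n$ there is a class of $2^d$ predictors such that every method of producing predictive distribution functions has regret at least $d/(1300n)$ for some $P$.
\end{proposition}

\begin{proof}
Let $x$ be uniform on $\{1,\dots,d\}$, and set $\epsilon:=\sqrt{d/n}/(8\pi)$ and $f^\sigma(j):=1/2+\epsilon\sigma_j$. Under $P_\sigma$ the label is $f^\sigma(x)$ plus independent noise with density $p(u)=4\cos^2(2\pi u)$ on $[-1/4,1/4]$. We have
\[
 \int\bigl(\sqrt{p(u-\epsilon)}-\sqrt{p(u+\epsilon)}\bigr)^2\dd u
 \le4\epsilon^2\int\bigl((\sqrt p)'\bigr)^2\dd u=16\pi^2\epsilon^2.
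\]
The squared Hellinger distance between neighbouring $P^n_\sigma$ is therefore at most $16\pi^2\epsilon^2n/d=1/4$, and the total variation distance is at most $1/2$. Since $F_{f^\sigma}$ is the true conditional distribution function, the regret is the expectation of
\[
 \sum_{j=1}^d\frac1d\int\bigl(Q(t\mid j)-F_{f^\sigma}(t\mid j)\bigr)^2\dd t.
\]
The two possible functions $F_{f^\sigma}(\cdot\mid j)$ differ only on $[0,1]$ and are at $L_1$ distance $2\epsilon$, hence at $L_2$ distance at least $2\epsilon$. So \eqref{eq:Assouad} applies with $\beta=2\epsilon^2/d$ and gives the bound $\epsilon^2/2=d/(128\pi^2n)$.
\end{proof}

\section{Efficiency of cross-conformal predictive systems}
\label{sec:cross}

For a CCPS set $F_k:=F_{f_k}$ and $\Delta_k:=\Delta_{f_k,S_k}$, and let $\bar F$ and $\bar\Delta$ be their averages over $k$, so that $Q=\bar F+\bar\Delta$. The \emph{disagreement} between the folds is
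\begin{equation}\label{eq:v}
 v:=\E\|F_1-\bar F\|^2=\frac{K-1}{2K}\E\|F_1-F_2\|^2\ge\frac14\E\|F_1-F_2\|^2;
\end{equation}
the equality holds because the folds are exchangeable. Our first lemma says that disagreement lowers the loss. It is the ambiguity decomposition of \cite{KV} with extra terms for calibration.

\begin{lemma}\label{lem:gain}
For any underlying algorithm, the CCPS satisfies
\begin{gather}
 \Loss(Q)=\E R(f_1)-v+2\Gamma+\E\|\bar\Delta\|^2,\label{eq:identity}\\
 \text{where}\quad\Gamma:=\E\langle\bar F-F_1,\Delta_1\rangle=\E\langle\bar F-\E F_1,\bar\Delta\rangle.\label{eq:Gamma}
\end{gather}
In particular, $\Loss(Q)\le\E R(f_1)-v/2+3/(2b)$.
\end{lemma}

\begin{proof}
Expand $\|\bar F-\chi+\bar\Delta\|^2$ and use
\[
 \|\bar F-\chi\|^2=\frac1K\sum_k\|F_k-\chi\|^2-\frac1K\sum_k\|F_k-\bar F\|^2.
\]
This gives \eqref{eq:identity} with $\E\langle\bar F-\chi,\bar\Delta\rangle=\E\langle\bar F-\chi,\Delta_1\rangle$ in place of $\Gamma$. Since $S_1$ is independent of $f_1$, \eqref{eq:Delta} implies $\E(\Delta_1\mid f_1)=0$ and $\E\bar\Delta=0$, which gives both expressions in \eqref{eq:Gamma}. Finally, $\E\|\bar\Delta\|^2\le\E\|\Delta_1\|^2\le1/(2b)$ and $2\Gamma\le\sqrt{2v/b}\le v/2+1/b$.
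\end{proof}

The second lemma says that an algorithm whose output varies little cannot overfit much. It combines two known ideas: bounding overfitting by mutual information \cite{RZ,XR}, possibly given a part of the data \cite{Negrea}, and making such bounds sensitive to variance, as in PAC-Bayesian theory \cite{Audibert04,GSZ}. We write $I(\cdot\,;\cdot\mid\cdot)$ for conditional mutual information, in nats.

\begin{lemma}\label{lem:info}
Let $B$ be an IID sample from $P$, let $W$ be a random element independent of $B$, and let $\hat f$ be any random element of $\FF$. For $0<\lambda\le1/2$,
\[
 \E\Bigl(R(\hat f)-\frac1{|B|}\sum_{z\in B}\ell_{\hat f}(z)\Bigr)
 \le8\lambda\E\bigl\|F_{\hat f}-\E(F_{\hat f}\mid W)\bigr\|^2+\frac{I(\hat f;B\mid W)}{\lambda|B|}.
\]
\end{lemma}

\begin{proof}
Conditioning on $W$ does not change the distribution of $B$, so we may assume that $W$ is constant. Set $G:=\E F_{\hat f}$ and $\ell(z):=\CRPS(G(\cdot\mid x),y)$; by convexity, $\ell\in[0,2]$. The function $u_f:=\ell_f-\ell$ satisfies $|u_f|\le2$ and
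\[
 u_f(z)^2=\bigl(\sqrt{\ell_f(z)}+\sqrt{\ell(z)}\bigr)^2\bigl(\sqrt{\ell_f(z)}-\sqrt{\ell(z)}\bigr)^2
 \le8\int\bigl(F_f(t\mid x)-G(t\mid x)\bigr)^2\dd t.
\]
Writing $Pu$ for $\int u\dd P$, we obtain $Pu_f^2\le8\|F_f-G\|^2$.

Since $e^{-s}\le1-s+s^2$ for $|s|\le1$, we have $Pe^{-\lambda u_f}\le\exp(-\lambda Pu_f+\lambda^2Pu_f^2)$. Hence
\[
 T(f,B):=\sum_{z\in B}\bigl(\lambda Pu_f-\lambda u_f(z)-\lambda^2Pu_f^2\bigr)
\]
satisfies $\E e^{T(f,B)}\le1$ for each fixed $f$. Apply the Donsker--Varadhan inequality $\int T\dd\mu\le\mathrm{KL}(\mu,\nu)+\ln\int e^T\dd\nu$ \cite[Section~4.9]{BLM}, with $\mu$ the joint distribution of $(\hat f,B)$ and $\nu$ the product of its marginals. It gives $\E T(\hat f,B)\le I(\hat f;B)$. It remains to divide by $\lambda|B|$ and to notice that $P\ell-\ell(z)$ has mean zero for $z\in B$.
\end{proof}

We can now set the gain in Lemma~\ref{lem:gain} against the overfitting in Lemma~\ref{lem:info}. A single application of Lemma~\ref{lem:info} would give a bound of order $K\ln M/n$. To save the factor $\ln K$ we apply it $K-1$ times, conditioning on different numbers of folds; the $K-1$ information terms add up to at most $\ln M$.

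\begin{theorem}\label{thm:upper}
Suppose the underlying algorithm is deterministic and takes values in a class $\FF$ of at most $M$ predictors, $M\ge2$. For every $P$, the $K$-fold CCPS satisfies
\begin{equation}\label{eq:upper}
 \Loss(Q)\le\E\hat R_{S_{-1}}(f_1)+\frac Kn\Bigl(35\frac{\ln M}{\ln K}+\frac32\Bigr).
\end{equation}
If the algorithm is ERM, the regret is at most the second addend on the right-hand side.
\end{theorem}

\begin{proof}
Consider $f_K$, which is trained on $S_1,\dots,S_{K-1}$. The algorithm ignores the order of its input, so
\[
 \gamma:=\E\Bigl(R(f_K)-\frac1b\sum_{z\in S_j}\ell_{f_K}(z)\Bigr)
\]
is the same for all $j\in\{1,\dots,K-1\}$. Set $W_j:=(S_{j+1},\dots,S_{K-1})$, which is empty for $j=K-1$, and $I_j:=I(f_K;S_j\mid W_j)$. By the chain rule,
\begin{equation}\label{eq:chain}
 \sum_{j=1}^{K-1}I_j=I(f_K;S_1,\dots,S_{K-1})\le\ln M.
\end{equation}

Given $W_j$, the forecast $F_K$ is a function of the independent folds $S_1,\dots,S_j$. The Efron--Stein inequality \cite[Theorem~3.1]{BLM} bounds the variance of such a function by half the sum of the expected squared changes caused by replacing one argument by an independent copy. Replacing $S_i$ by its independent copy $S_K$ turns $F_K$ into $F_i$. Applying the inequality for each $(z,t)$, integrating, and using \eqref{eq:v}, we get
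\[
 \E\|F_K-\E(F_K\mid W_j)\|^2\le\frac12\sum_{i=1}^j\E\|F_K-F_i\|^2\le2jv.
\]
Lemma~\ref{lem:info} with $B:=S_j$, $W:=W_j$, and $\lambda:=1/(32j)$ now gives
\[
 \frac1j\Bigl(\gamma-\frac v2\Bigr)\le\frac{32I_j}b.
\]
Sum over $j$. Since $\sum_{j<K}1/j\ge\ln K$, \eqref{eq:chain} implies
\[
 \gamma-\frac v2\le\frac{32\ln M}{b\ln K}.
\]

By \eqref{eq:train} and \eqref{eq:max}, $\E R(f_1)\le\E\hat R_{S_{-1}}(f_1)+\gamma+7\ln M/n$. The last term is at most $3\ln M/(b\ln K)$, as $K/\ln K\ge e$. Combining these bounds with Lemma~\ref{lem:gain} and $1/b=K/n$ proves \eqref{eq:upper}. The statement about ERM follows from \eqref{eq:erm}.
\end{proof}

For two folds the regret of ERM is at most $(70\log_2M+3)/n$. By Proposition~\ref{prop:any}, any fixed number of folds gives the best possible order of worst-case regret when $M\le2^n$.

\begin{remark}
Inequality \eqref{eq:upper} does not require the algorithm to optimize anything, and it extends to infinite classes. Suppose that each output of the algorithm can be rounded, measurably, to one of $M$ predictors with uniform error at most $\epsilon$. Rounding changes the empirical risk by at most $\epsilon$ and moves each atom of $Q(\cdot\mid x)$ by at most $2\epsilon$. Since $\CRPS(F,y)=\E|Y-y|-\frac12\E|Y-Y'|$ for independent $Y,Y'\sim F$, \eqref{eq:upper} holds with $5\epsilon$ added to its right-hand side.
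\end{remark}

\begin{remark}
The proof also works for point prediction under the square loss, with $f(x)$ in place of $F_f$, $y$ in place of $\chi$, and no calibration terms. The average of the $K$ least squares fits in $\FF$ to $S_{-1},\dots,S_{-K}$ has expected excess risk at most $32K\ln M/(n\ln K)$. In particular, averaging the fits to the two halves of the data attains, in expectation, the optimal rate of aggregation.
\end{remark}

\section{The number of folds}
\label{sec:folds}

The bound of Theorem~\ref{thm:upper} deteriorates as $K$ grows. We now show that so does the CCPS, and at the same rate.

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $C\ge1$ with the following property. Let $K\ge2$ and $d\ge1$ be integers, and let $n\ge Cd$ be a multiple of $K$. There is a class of at most $K^d$ predictors such that the $K$-fold CCPS based on ERM, with any rule for breaking ties, has regret at least
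\[
 c\min\Bigl(\frac{Kd}n,\frac1{\sqrt{dn}}\Bigr)
\]
for some $P$.
\end{theorem}

The idea is to make the risk almost flat in $d$ directions, so that ERM follows the noise a long way. It does so smoothly, and therefore predictors trained on nearly the same data are close to each other. The folds then share most of their overfitting, and averaging does not remove it.

\begin{proof}
For $K\le8$ the statement follows from Proposition~\ref{prop:any}, so let $K\ge9$. Let $L\ge10^6$ be an integer constant, to be chosen at the end, and set
\[
 C:=2L,\qquad N:=Ld,\qquad w:=\frac1{4N},\qquad\kappa:=\frac1{\sqrt{Nm}}.
\]
Then $m\ge N$ and $\kappa\le1/N$. We will also choose a number $\rho\in(0,1/(48N)]$.

\emph{The example.} The object $x$ is uniform on $\{\pm1,\dots,\pm N\}$, and
\[
 y:=\tfrac12+w(x+\eta)\in[0,1],
\]
where $\eta$ is uniform on $[-1/4,1/4]$ and independent of $x$. Let $q:=\lfloor(K-1)/2\rfloor$, and let $\Lambda$ be the set of multiples of $1/q$ in $[-1,1]$. Then $|\Lambda|\le K$ and $1/(2q)\le\min(1/8,K^{-1/2})$. Let $J:=\{N-d+1,\dots,N\}$. For $a\in\Lambda^J$, with $a_j:=0$ for $j\notin J$, define
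\[
 g_a(x):=\rho\bigl(a_{|x|}+2\kappa|a|^2\II_{\{x>0\}}\bigr),\qquad f^a:=\tfrac12-g_a,
\]
where $|a|\le\sqrt d$ is the Euclidean norm. Our class consists of all the $f^a$.

Since $|g_a|\le3\rho\le w/4$, the residual $r=w(x+\eta)+g_a(x)$ lies in the \emph{slot} $[w(x-\frac12),w(x+\frac12)]$ of its object, whatever $a$. For two observations we therefore have
\[
 |r-r'|=|y-y'|+\bigl(g_a(x)-g_a(x')\bigr)\sign(x-x').
\]
Given $m$ training observations $S$, let $\xi_j$ (for $j\in J$) and $D$ be the averages, over all pairs of distinct observations, of the symmetric kernels
\[
 h_j(x,x'):=\tfrac12\bigl(\II_{\{|x|=j\}}-\II_{\{|x'|=j\}}\bigr)\sign(x-x')
 \quad\text{and}\quad1-\sign(x)\sign(x'),
\]
respectively. Negating both arguments negates $h_j$, so $\E\xi_j=0$. Also $D\ge0$, $\E D=1$, and $\E(D-1)^2=\binom m2^{-1}\le2/m$. The formula for $|r-r'|$ gives
\begin{align}
 \hat R_S(f^a)-\hat R_S(f^0)&=\frac{m-1}m\,\rho\sum_{j\in J}\Bigl(a_j\xi_j+\frac{\kappa D}2a_j^2\Bigr),\label{eq:emp}\\
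 R(f^a)-R(f^0)&=\rho\kappa|a|^2/2.\label{eq:true}
\end{align}

\emph{The output of ERM.} Let $\hat a$ be the parameter chosen by ERM, and let $\clip$ be the projection of the real line onto $[-1,1]$. We claim that
\begin{equation}\label{eq:clip}
 \bigl|\hat a_j-\clip(-\xi_j/\kappa)\bigr|\le|D-1|+\frac1{2q},\qquad j\in J.
\end{equation}
If $D>0$, \eqref{eq:emp} shows that $\hat a_j$ is a point of $\Lambda$ nearest to $\clip(-\xi_j/(\kappa D))$, and $|\clip(u/D)-\clip(u)|\le|D-1|$ for all $u$. If $D=0$, then $\hat a_j\xi_j\le0$, and so the left-hand side is at most $1$.

\emph{ERM overfits.} We use two standard facts about a U-statistic $\xi$ of $m$ observations with a centred kernel $h$ of order two \cite[Sections~5.1.6 and~5.2.1]{Serfling}. First,
\[
 \frac4m\E\bigl(\E(h\mid x)^2\bigr)\le\E\xi^2\le\frac2m\E h^2.
\]
Second, $\xi$ is an average of means of $\lfloor m/2\rfloor\ge m/3$ independent copies of $h$, so that by Jensen's inequality
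\[
 \E\xi^4\le3(\E h^2)^2(3/m)^2+\E h^4\,(3/m)^3.
\]
In our case $\E h_j^2\le1/(2N)$ and $\E h_j^4\le1/(8N)$. On the event $|x|=j$, which has probability $1/N$, we have $|\E(h_j\mid x)|=(j-1)/(2N)\ge1/4$. Hence
\[
 \kappa^2/4\le\E\xi_j^2\le\kappa^2,\qquad\E\xi_j^4\le11\kappa^4.
\]
By the Paley--Zygmund inequality,
\[
 \Prob(|\xi_j|\ge\kappa/3)\ge\Prob\bigl(\xi_j^2\ge\tfrac12\E\xi_j^2\bigr)\ge\frac{(\E\xi_j^2)^2}{4\E\xi_j^4}\ge\frac1{704}.
\]
By Chebyshev's inequality, $\Prob(|D-1|>1/12)\le288/m$. Since $m\ge10^6$, \eqref{eq:clip} shows that $|\hat a_j|\ge\frac13-\frac1{12}-\frac18=\frac18$ with probability at least $10^{-3}$. With $c_1:=1/128000$, \eqref{eq:true} yields
\begin{equation}\label{eq:excess}
 \E R(f_1)-R(f^0)\ge c_1\rho\kappa d\ge c_1\rho\sqrt{\frac d{Ln}}.
\end{equation}

\emph{The folds agree.} Let $\xi_j,\hat a$ be computed from $S_{-1}$ and $\xi_j',\hat a'$ from $S_{-2}$. Hoeffding's decomposition writes each of $\xi_j$ and $\xi'_j$ as a sum of orthogonal terms indexed by single observations and by pairs. The terms not involving $S_1\cup S_2$ cancel in $\xi_j-\xi_j'$. The others carry at most a fraction $2b/m=2/(K-1)$ of the variance of each statistic. So $\E(\xi_j-\xi_j')^2\le8\kappa^2/K$. Since $\clip$ is 1-Lipschitz and $m\ge K/2$, \eqref{eq:clip} gives
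\begin{equation}\label{eq:close}
 \bigl(\E(\hat a_j-\hat a_j')^2\bigr)^{1/2}\le\sqrt{\frac8K}+2\Bigl(\sqrt{\frac2m}+\frac1{2q}\Bigr)\le\frac9{\sqrt K}.
\end{equation}

Next we pass from parameters to forecasts. Fix $a,a'$, set $\delta:=g_a-g_{a'}$, and let $\|\delta\|_1$ and $\|\delta\|_2$ be its norms with respect to the distribution of $x$. The quadratic term contributes at most $4\rho\sqrt d\,|a-a'|/N$ to $|\delta(x)|$, and so
\[
 \|\delta\|_2\le\frac{5\rho|a-a'|}{\sqrt N},\qquad\|\delta\|_1\le\frac{5\rho\sqrt d\,|a-a'|}N.
\]
The density of $H_{f^a}$ is at most $4$. Shifting $H_{f^a}$ by $\delta(x)$ changes it by at most $4|\delta(x)|$ uniformly and by $|\delta(x)|$ in $L_1$, hence by at most $2|\delta(x)|$ in $L_2$. Similarly, on the slot of $x$ the function $|H_{f^a}-H_{f^{a'}}|$ is at most $4|\delta(x)|$ and has integral $|\delta(x)|/(2N)$. It vanishes outside the slots, so its $L_2$ norm is at most $2\|\delta\|_2$. Together these bounds give
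\[
 \|F_{f^a}-F_{f^{a'}}\|\le4\|\delta\|_2.
\]
Furthermore, $F_{f^a}(\cdot\mid x)$ is the distribution function of $y'+g_a(x')-g_a(x)$ for $(x',y')\sim P$. The $L_1$ norm in $(z,t)$ therefore satisfies
\[
 \|F_{f^a}-F_{f^{a'}}\|_1\le2\|\delta\|_1.
\]
Now use \eqref{eq:close}, which gives $\E|\hat a-\hat a'|^2\le81d/K$, and the fact that $\bar F-F_1$ is the average of the $F_k-F_1$:
\[
 \sqrt v=\bigl(\E\|\bar F-F_1\|^2\bigr)^{1/2}\le\frac{180\rho}{\sqrt{LK}},\qquad
 \bigl(\E\|\bar F-F_1\|_1^2\bigr)^{1/2}\le\frac{90\rho}{L\sqrt K}.
\]

\emph{The regret.} Integrating \eqref{eq:DKW}, conditionally on $f_1$, we get $\E\sup_{z,t}\Delta_1^2\le1/b$. By the Cauchy--Schwarz inequality,
\[
 |\Gamma|\le\E\Bigl(\|\bar F-F_1\|_1\sup_{z,t}|\Delta_1|\Bigr)\le\frac{90\rho}{L\sqrt n}.
\]
By \eqref{eq:identity} and \eqref{eq:excess}, the regret is at least
\[
 c_1\rho\sqrt{\frac d{Ln}}-\frac{180^2\rho^2}{LK}-\frac{180\rho}{L\sqrt n}.
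\]
Take $L:=(720/c_1)^2$ and
\[
 \rho:=\min\Bigl(\frac{c_1K}{4\cdot180^2}\sqrt{\frac{Ld}n},\ \frac1{48Ld}\Bigr).
\]
Then each of the two subtracted terms is at most a quarter of the first term. The regret is at least $\frac12c_1\rho\sqrt{d/(Ln)}$, which has the required form.
\end{proof}

\begin{corollary}\label{cor:exact}
Let $M\ge K\ge2$. Consider the supremum of the regret of the $K$-fold CCPS based on ERM over all object spaces, all classes of at most $M$ predictors, and all $P$.
\begin{itemize}
\item[\textup{(a)}] If $n\ge CK^2(\log_KM)^3$, it lies between $\dfrac c2\,\dfrac{K\ln M}{n\ln K}$ and $37\,\dfrac{K\ln M}{n\ln K}$.
\item[\textup{(b)}] If $n\ge C$ and $K\ge\sqrt n$, it is at least $c/\sqrt n$.
\end{itemize}
\end{corollary}

\begin{proof}
The upper bound in (a) follows from Theorem~\ref{thm:upper}. For the lower bound take $d:=\lfloor\log_KM\rfloor\ge\frac12\log_KM$ in Theorem~\ref{thm:lower}; the minimum there is $Kd/n$ since $n\ge K^2d^3$. For (b) take $d:=1$.
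\end{proof}

For a large even $n$, the case $K=M=n$ gives the example promised in the introduction. With the same class, the same distribution, and the same underlying algorithm, the leave-one-out CCPS has regret at least $c/\sqrt n$, whereas the two-fold CCPS has regret at most $(70\log_2n+3)/n$.

\section{Randomized underlying algorithms}
\label{sec:random}

The trouble in Theorem~\ref{thm:lower} is that the folds agree too well, which suggests a remedy. Let \emph{half-sample ERM} be the algorithm that, given $m\ge2$ observations, picks $s:=\lfloor m/2\rfloor$ of them uniformly at random and applies ERM to those. The resulting CCPS is a form of subagging \cite{BY}. The last step of the proof below uses the stabilizing effect of averaging over subsamples (cf.\ \cite{SBW}).

\begin{theorem}\label{thm:random}
Let $|\FF|\le M$, $M\ge2$, and $n\ge4$. For every $P$ and every $K\ge2$ dividing $n$, the $K$-fold CCPS based on half-sample ERM has regret at most $420\ln M/n$.
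\end{theorem}

\begin{proof}
We use Hoeffding's decomposition of a symmetric square-integrable function $\phi$ of $s$ IID arguments into its mean and orthogonal terms indexed by the nonempty sets of arguments. For functions with values in our space $L_2$ it is applied for each $(z,t)$. If $V_p$ is the total variance of the terms indexed by sets of size $p$, then:
\begin{itemize}
\item[(i)] two values of $\phi$ sharing exactly $a$ arguments have covariance
\[
 \sum_{p\ge1}V_p\binom ap\Big/\binom sp\le\frac as\sum_{p\ge1}V_p;
\]
\item[(ii)] in the average of $\phi$ over all $s$-element subsets of $m\ge2s$ observations, the terms involving a given observation have total variance
\[
 \sum_{p\ge1}\frac pm\,V_p\binom sp\Big/\binom mp\le\sum_{p\ge1}\frac{p2^{-p}}mV_p\le\frac1{2m}\sum_{p\ge1}V_p.
\]
\end{itemize}

Set $V:=\E\|F_1-\E F_1\|^2$. The subsamples used for $f_1$ and $f_2$ share on average at most $s^2/m\le s/2$ observations. By (i), $\E\|F_1-F_2\|^2\ge V$, and so $v\ge V/4$ by \eqref{eq:v}.

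Apply Lemma~\ref{lem:info} with $B$ the subsample used for $f_1$, with $W$ constant, and with $\lambda:=1/64$. Together with \eqref{eq:erm}--\eqref{eq:max} it gives
\[
 \E R(f_1)-\min_{f\in\FF}R(f)\le\frac V8+\frac{67.5\ln M}s.
\]
Since $\E\|\bar F-\E F_1\|^2\le V$, the second expression in \eqref{eq:Gamma} gives $2\Gamma\le V/8+8\E\|\bar\Delta\|^2$. When these bounds are substituted in \eqref{eq:identity}, $V$ cancels. As $s\ge m/3\ge n/6$, the regret is at most
\[
 \frac{405\ln M}n+9\E\|\bar\Delta\|^2.
\]
It remains to show that $\E\|\bar\Delta\|^2\le1/n$.

Write $\bar\Delta=\frac1n\sum_i\psi_i$, where $\psi_i:=\Delta_{f_k,\{z_i\}}$ for $z_i$ in fold $k$. By \eqref{eq:Delta}, $\E\|\psi_i\|^2\le1/2$, and different $\psi_i$ from the same fold are uncorrelated. Let $i$ and $j$ be in different folds. Let $\tilde\psi_i$ be the average of $\psi_i$ over the choice of the subsample, and let $\Pi_i$ be the operator that subtracts from a function of $z_1,\dots,z_n$ its average over $z_i$. The $\Pi_i$ are commuting orthogonal projections, and $\Pi_i\tilde\psi_i=\tilde\psi_i$. Subsamples for different folds are chosen independently, so
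\[
 \E\langle\psi_i,\psi_j\rangle=\E\langle\Pi_i\tilde\psi_i,\Pi_j\tilde\psi_j\rangle=\E\langle\Pi_j\tilde\psi_i,\Pi_i\tilde\psi_j\rangle.
\]
Given $z_i$, $\tilde\psi_i$ is an average of the kind described in (ii). Hence $\E\|\Pi_j\tilde\psi_i\|^2\le\E\|\psi_i\|^2/(2m)\le1/(4m)$, and the same is true with $i$ and $j$ swapped. Therefore $\E\|\bar\Delta\|^2\le1/(2n)+1/(4m)\le1/n$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For bounded labels, a finite class of predictors, and residuals as conformity scores, we have shown that CCPS attain the optimal order of worst-case regret and SCPS do not. With plain ERM the optimal order holds for any fixed number of folds, and in the range of Corollary~\ref{cor:exact}(a) using $K$ folds costs a factor of order $K/\ln K$. These are worst-case statements about expected loss, with constants that we have not tried to optimize. They do not contradict the experiments in \cite{Source}, and they support the moderate values of $K$ recommended there.

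We have not determined the order of the regret of ERM for large $K$ outside the range of Corollary~\ref{cor:exact}(a), e.g., when $M$ is much smaller than $K$. Proposition~\ref{prop:split} does not cover SCPS based on other conformity measures, and it would be interesting to know which conformity measures share its conclusion.

Finally, none of our results gives CCPS any validity. Disagreement between folds, whether caused by instability or by randomization, is known to disturb the calibration of cross-conformal predictors \cite{Linusson}, and it is also what makes Theorems~\ref{thm:upper} and~\ref{thm:random} work. A natural next step is to find the smallest regret of a CCPS whose calibration error is required to stay below a given level.

\end{document}
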